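# Dantzig's bound at nonzero temperature for the knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function $Z$ of the knapsack problem (KP) obeys the dynamic programming recursion, while its saddle-point value $U$ is a thermal version of the greedy (linear programming) solution. We ask how far apart the two can be. For $N$ items and $d$ constraints, with arbitrary nonnegative values and weights and $N\ge 9d$, we prove that at every temperature $T$
$$0\le T\ln U-T\ln Z\le V_d+TN\,h(d/N),$$
where $V_d$ is the sum of the $d$ largest values and $h$ is the binary entropy. When $d$ divides $N$, the upper bound is best possible at every temperature. In particular, for the ordinary KP with $N\ge9$ items and largest value $v_{\max}$, the worst-case ratio $U/Z$ is exactly $e^{v_{\max}/T}N^N/(N-1)^{N-1}$. The limit $T\to0$ is the classical bound on the integrality gap. We also show that, for $N>2d$, the saddle-point value itself obeys the recursion for a suitably chosen item, up to a relative error $d/(N-d)$.

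## 1 Introduction

The 0-1 knapsack problem (KP) asks which of $N$ items to pack when item $j$ is worth $v_j$, weighs $w_j$, and the total weight may not exceed $W$. With $d\ge1$ constraints, the weights $\mathbf w_j$ and the limit $\mathbf W$ are vectors in $\mathbb R^d$, and the task is to
$$\text{maximize }\ \mathbf v\cdot\mathbf x\ \text{ over }\ \mathbf x\in\{0,1\}^N\ \text{ with }\ \sum_j x_j\mathbf w_j\le\mathbf W. \tag{1}$$
We take all values, weights and limits to be nonnegative reals.

Dynamic programming finds the optimum $\mathrm{OPT}$ of (1). Allowing $0\le x_j\le1$ gives a linear program with optimum $\mathrm{LP}$. For $d=1$, Dantzig's greedy rule solves this program and splits at most one item [5]. In general at most $d$ items need to be split [6], so
$$0\le \mathrm{LP}-\mathrm{OPT}\le V_d, \tag{2}$$
where $V_d$ is the sum of the $d$ largest values. The weights do not appear in this bound.

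Williams [11] placed both algorithms in one statistical physics model. The exact partition function gives dynamic programming as $T\to0$, and its saddle-point approximation gives a greedy algorithm. That work derives the approximation for $W\gg w_j$ and leaves error estimates for the resulting solutions to later study.

In this work we ask whether (2) is the zero-temperature end of an inequality that holds at all temperatures, again for arbitrary weights. The usual proof of (2) does not apply, because at $T>0$ the saddle point splits every item. Nevertheless, the partition function $Z$ and the saddle-point value $U$, defined in Section 2, satisfy
$$Z\le U\le \frac{N^N}{d^d(N-d)^{N-d}}\;e^{V_d/T}\,Z\qquad(N\ge9d), \tag{3}$$
and the factor cannot be improved at any temperature when $d$ divides $N$. The saddle point thus overestimates the free energy by at most the value of $d$ items plus $T$ times the entropy $Nh(d/N)$ of choosing them.

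Statistical physics studies of the KP have mostly concerned random instances [9, 10]. The first inequality in (3) is the Chernoff, or maximum-entropy, bound. Barvinok and Hartigan [2] studied it for equality constraints and proved Gaussian corrections under regularity assumptions on the constraint matrix. The closest worst-case results known to us concern $d=1$ and $T=\infty$, where $Z$ counts feasible sets. There, Jin, Park and Saha [8, Lemma 3.1] prove $U\le4NZ$, and Chen, Ma, Mao and Zhang [3, Lemma 2.2] prove a similar estimate. In that case (3) gives the optimal factor $N^N/(N-1)^{N-1}<eN$ for $N\ge9$. It also covers every temperature and a growing number of constraints.

Two ideas in our proof come from elsewhere. Bounding a count from below by a saddle-point value, one variable at a time, is the strategy of Gurvits's capacity method [7], although the stability of polynomials used there is not available here. Our choice of variable rests on the leverage-score reweighting of Cohen et al. [4].

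Section 2 defines $Z$ and $U$. Section 3 proves a general inequality between them, and Section 4 extracts the worst case. Section 5 shows that $U$ nearly obeys the dynamic programming recursion. We then discuss what remains open. Two lemmas are proved in the appendices.

## 2 Partition Function and Saddle Point for the Knapsack Problem

Let $\beta=1/T\ge0$ and $\theta_j=\beta v_j$. We allow arbitrary real $\theta_j$ in the definitions. Write $|\mathbf p|=\sum_jp_j$ and
$$\mathcal P=\Big\{\mathbf p\in[0,1]^N:\ \sum_jp_j\mathbf w_j\le\mathbf W\Big\}.$$
The partition function is
$$Z=\sum_{\mathbf x\in\mathcal P\cap\{0,1\}^N}e^{\boldsymbol\theta\cdot\mathbf x}, \tag{4}$$
and the average occupancies are $\langle x_j\rangle=\partial\ln Z/\partial\theta_j$. The empty set is feasible, so $Z\ge1$. With a superscript $(i)$ denoting deletion of item $i$, the dynamic programming recursion is
$$Z(\mathbf W)=Z^{(i)}(\mathbf W)+e^{\theta_i}Z^{(i)}(\mathbf W-\mathbf w_i). \tag{5}$$
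Its second term equals $\langle x_i\rangle Z$.

With $\mathbf z^{\mathbf w}=\prod_az_a^{w_a}$, the saddle-point value is
$$U=\inf_{\mathbf z\in(0,1]^d}\ \mathbf z^{-\mathbf W}\prod_{j=1}^N\big(1+\mathbf z^{\mathbf w_j}e^{\theta_j}\big). \tag{6}$$
Expanding the product shows that $Z\le U$. Both vanish if a limit is negative, as can happen for $\mathbf W-\mathbf w_i$.

For $d=1$, the function in (6) is $(1-z)e^{F_N(z)}$, where $F_N$ is the potential of [11]. We leave out the factor $1/(1-z)$ and the Gaussian prefactor, so that $U$, like $Z$, does not depend on the unit of weight. For $W\ge 1$, replacing $z$ by $zW/(W+1)$ shows that $U\le\min_z e^{F_N(z)}\le e(W+1)U$.

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. Since $\ln(1+e^t)=\max_{0\le p\le1}[tp+h(p)]$, the minimax theorem, applied in the variables $-\ln z_a\ge0$, gives
$$\ln U=\max_{\mathbf p\in\mathcal P}\ \sum_j\big[\theta_jp_j+h(p_j)\big]. \tag{7}$$
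Hence $T\ln U\to\mathrm{LP}$ and $T\ln Z\to\mathrm{OPT}$ as $T\to0$.

We will move between points of $\mathcal P$ with the same total weight. Given $\mathbf p\in(0,1)^N$, call $\mathbf q$ *admissible* if $\mathbf q\in[0,1]^N$ and $\sum_jq_j\mathbf w_j=\sum_jp_j\mathbf w_j$. The cost of such a move is measured by the relative entropy
$$D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=h(p)+h'(p)(q-p)-h(q). \tag{8}$$

## 3 Bounding the Partition Function

Let $\varphi$ be the convex function $\ln(1+e^t)$ with its middle part replaced by a chord:
$$\varphi(t)=\begin{cases}\ln(1+e^t)&\text{for }|t|\ge\ln8,\\[2pt] t/2+\ln(9/\sqrt8)&\text{for }|t|\le\ln8.\end{cases} \tag{9}$$
Then $\varphi(t)\ge\ln(1+e^t)$, and $\varphi$ is increasing and 1-Lipschitz. Its right derivative is at most $1/2$ for $t<\ln8$.

**Theorem 1.** *For all nonnegative weights and limits, all $\boldsymbol\theta\in\mathbb R^N$ and all $\zeta\ge0$,*
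$$\ln U\le\ln Z+d\zeta+\sum_{j=1}^N\varphi(\theta_j-\zeta). \tag{10}$$

The plan is to examine an extremal counterexample. There, the fractional solution holds at least $d$ more items than the exact one does on average. The next lemma, proved in Appendix B, says that such a surplus lets us make one item whole at low cost. The recursion (5) then forces that item's occupancy to be larger than it is.

**Lemma 1.** *Let $\mathbf p\in(0,1)^N$, $m_j\ge0$ and $r_j=p_j-m_j$, with $\sum_jr_j\ge d$. Put*
$$J=\{j:r_j\le\tfrac12\},\qquad K=\{j:r_j>\tfrac12\},\qquad C(\mathbf q)=\sum_{j\in J}D(q_j\|p_j). \tag{11}$$
*There are an item $i$ and an admissible $\mathbf q$ with $q_i=1$ such that*
$$m_i\le e^{-C(\mathbf q)}\ \text{ if }i\in J,\qquad m_i\le8e^{-C(\mathbf q)}\ \text{ if }i\in K. \tag{12}$$

*Proof of Theorem 1.* Define
$$\psi(p,t)=\begin{cases}tp+h(p)-\varphi(t)&\text{for }t<\ln8,\\ 0&\text{for }t\ge\ln8.\end{cases} \tag{13}$$
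For all $t$ we have $tp+h(p)-\varphi(t)\le\psi(p,t)\le0$, and $\psi$ is upper semicontinuous. We claim that for all $\mathbf p\in\mathcal P$, $\mathbf t\in\mathbb R^N$ and $\zeta\ge0$,
$$\Phi(\mathbf p,\mathbf t,\zeta):=\zeta(|\mathbf p|-d)+\sum_j\psi(p_j,t_j)-\ln Z\le0, \tag{14}$$
where $Z$ is evaluated at $\theta_j=t_j+\zeta$. By (7), this implies (10).

We use induction on $N$, for all instances at once. The case $N=0$ is trivial. Suppose that (14) holds for $N-1$ items, but that $\Phi=\varepsilon>0$ for an $N$-item instance at a point with $\zeta=\zeta_0$.

*An extremal counterexample.* Lowering any $t_j>\ln8$ to $\ln8$ does not decrease $\Phi$. We may therefore work in the domain $\mathbf p\in\mathcal P$, $t_j\le\ln8$, $0\le\zeta\le\zeta_0$. Deleting item $j$ leaves the rest of $\mathbf p$ feasible, and $Z\ge Z^{(j)}(\mathbf W)$. The induction hypothesis thus gives
$$\Phi\le\zeta p_j+\psi(p_j,t_j)\qquad\text{for every }j. \tag{15}$$
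For $t_j<\ln8$ the right side is at most $\ln(1+e^{t_j+\zeta_0})$, so each $t_j$ is bounded below where $\Phi\ge\varepsilon$. That set is therefore compact, and $\Phi$ attains a positive maximum on the domain, at a point $(\mathbf p,\mathbf t,\zeta)$ which we now fix. By (15), every $p_j$ is positive. Also $\zeta>0$, since $\psi\le0$ and $Z\ge1$.

*The surplus.* Put $m_j=\langle x_j\rangle$ and $r_j=p_j-m_j$. Neither a small decrease of $\zeta$ nor a small increase of a coordinate $t_j<\ln8$ can increase $\Phi$. Differentiating gives
$$\sum_jr_j\ge d,\qquad r_j\le\tfrac12\ \text{ whenever }t_j<\ln8. \tag{16}$$

*The recursion.* Write $\Gamma(\mathbf q)=\zeta|\mathbf q|+\sum_j\psi(q_j,t_j)$. Take any $\mathbf q\in\mathcal P$ with $q_i=1$. Then $\mathbf W-\mathbf w_i\ge0$, and the other coordinates of $\mathbf q$ are feasible for this limit. By induction,
$$\ln Z^{(i)}(\mathbf W-\mathbf w_i)\ge\Gamma(\mathbf q)-\zeta-\psi(1,t_i)-d\zeta.$$
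On the other hand, $\Phi>0$ means $\ln Z<\Gamma(\mathbf p)-d\zeta$. Since $m_iZ=e^{t_i+\zeta}Z^{(i)}(\mathbf W-\mathbf w_i)$, we obtain
$$\ln m_i>\big[t_i-\psi(1,t_i)\big]+\Gamma(\mathbf q)-\Gamma(\mathbf p). \tag{17}$$
The bracket equals $\varphi(t_i)>0$ if $t_i<\ln8$, and equals $\ln8$ otherwise. If some $p_i$ were $1$, the choice $\mathbf q=\mathbf p$ would give $m_i>1$. Hence $\mathbf p\in(0,1)^N$.

Lemma 1 now applies. Let $i$ and $\mathbf q$ be as it provides. The point $\mathbf p$ maximizes $\Gamma$ on $\mathcal P$, and it can move slightly in both directions along $\mathbf q-\mathbf p$. The derivative of $\Gamma$ in that direction is therefore zero, and (8) and (16) give
$$\Gamma(\mathbf q)-\Gamma(\mathbf p)=-\sum_{j:\,t_j<\ln8}D(q_j\|p_j)\ge-C(\mathbf q).$$
So (17) yields $m_i>e^{-C(\mathbf q)}$. If $i\in K$, then $t_i=\ln8$ by (16), and (17) yields $m_i>8e^{-C(\mathbf q)}$. Either case contradicts (12). ∎

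## 4 Worst Case of the Saddle Point

### 4.1 Free Energy

Define
$$B(N,d)=e^{Nh(d/N)}=\frac{N^N}{d^d(N-d)^{N-d}}\le\Big(\frac{eN}{d}\Big)^d.$$

**Theorem 2.** *Let values, weights and limits be nonnegative, and let $\beta\ge0$. If $N\ge9d$, then*
$$Z\le U\le B(N,d)\,e^{\beta V_d}\,Z. \tag{18}$$
*If in addition $d$ divides $N$, then the supremum over instances with all values at most $v$ is*
$$\sup\,U/Z=B(N,d)\,e^{\beta dv}. \tag{19}$$
*For $d\le N<9d$, (18) holds with $8^d(9/8)^N$ in place of $B(N,d)$.*

*Proof.* Let $v_*$ be the $d$th largest value, and take $\zeta=\beta v_*+L$ with $L\ge\ln8$. Since $\varphi$ is increasing and 1-Lipschitz,
$$\varphi(\beta v_j-\zeta)\le\ln(1+e^{-L})+\beta\max\{v_j-v_*,0\}.$$
Theorem 1 gives
$$\ln(U/Z)\le\beta V_d+dL+N\ln(1+e^{-L}).$$
The upper bounds follow by taking $e^L=(N-d)/d$ when $N\ge9d$, and $e^L=8$ otherwise.

For (19), give every item the value $v$ and divide the items into $d$ equal groups. An item in group $a$ has integer weight $w$ in constraint $a$ and weight zero in the others. Every limit is $w-1$. Only the empty set is feasible, so $Z=1$. The point $p_j=(1-1/w)d/N$ lies in $\mathcal P$, and its objective in (7) tends to $\beta dv+Nh(d/N)$ as $w\to\infty$. ∎

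Letting $T\to0$ in $T\ln(U/Z)$ recovers (2). At fixed $T$ and with bounded values, the error in the free energy per item vanishes uniformly in the weights whenever $d=o(N)$. If $N/d$ is an integer $n\ge9$, the worst-case error per item is exactly $v/n+Th(1/n)$. This quantifies the remark in [11] that the approximation cannot accommodate linearly many constraints.

The factor $e^{\beta v}$ does not come from items that are too heavy to fit. Take $d=1$, equal values $v$, equal weights $w$, and $W=kw-1$ for an integer $1\le k\le N/2$. The entropy bound on binomial sums gives $Z\le e^{\beta v(k-1)+Nh((k-1)/N)}$. By (7) and the concavity of $h$,
$$\liminf_{w\to\infty}\ U/Z\ge e^{\beta v}\,\frac{N-k}{k}.$$
The factor therefore persists however large $W/w$ is.

Theorem 1 can also identify the worst weights for given values. Let
$$U_d=\min_{\zeta\ge0}\ e^{d\zeta}\prod_j(1+e^{\beta v_j-\zeta})$$
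be the saddle-point value for the single constraint $|\mathbf x|\le d$. Suppose that, at the minimizing $\zeta$, none of the occupancies $(1+e^{\zeta-\beta v_j})^{-1}$ lies in $(1/9,8/9)$. Then (10) reads $U\le Z\,U_d$. For $d=1$, the instances $w_j=w$, $W=w-1$ approach equality for every such vector of values.

### 4.2 Occupancies

Suppose all limits are positive, so that (6) is attained at some $\mathbf z_0$. The saddle-point occupancies are
$$p_j=\frac{\mathbf z_0^{\mathbf w_j}e^{\beta v_j}}{1+\mathbf z_0^{\mathbf w_j}e^{\beta v_j}}.$$
Let $Q$ be the product distribution with these means, and let $G$ be the Boltzmann distribution of (4). For feasible $\mathbf x$,
$$Q(\mathbf x)=\mathbf z_0^{\sum_jx_j\mathbf w_j-\mathbf W}\,\frac{e^{\beta\mathbf v\cdot\mathbf x}}{U}\ge\frac ZU\,G(\mathbf x).$$
The relative entropy of $G$ with respect to $Q$ is thus at most $\ln(U/Z)$. By subadditivity of entropy, it is at least $\sum_jD(\langle x_j\rangle\|p_j)$. Pinsker's inequality and (18) give, for $N\ge9d$,
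$$\sum_j\big(\langle x_j\rangle-p_j\big)^2\le\tfrac12\big[\beta V_d+d\ln(eN/d)\big]. \tag{20}$$
For the ordinary KP, the mean squared error of these occupancies therefore tends to zero whenever $N\to\infty$ and $T\gg v_{\max}/N$. The condition $W\gg w_j$ is not needed.

## 5 Dynamic Programming Recursion for the Saddle Point

The comparison so far has been between the final values of $U$ and $Z$. The two also agree on a single step of the recursion (5), provided the item is chosen well.

**Theorem 3.** *Let weights and limits be nonnegative, and let $N>2d$. There is an item $i$ such that*
$$\Big(1-\frac d{N-d}\Big)U(\mathbf W)\le U^{(i)}(\mathbf W)+e^{\beta v_i}U^{(i)}(\mathbf W-\mathbf w_i)\le U(\mathbf W). \tag{21}$$

*Proof.* The right inequality holds for every $i$, by expanding the $i$th factor in (6). By (7), the two middle terms $U_0$ and $U_1$ are the maxima of $\exp\sum_j[\theta_jq_j+h(q_j)]$ over $\mathbf q\in\mathcal P$ with $q_i=0$ and $q_i=1$, respectively. Let $\mathbf p$ be the maximizer in (7). If some $p_i$ is $0$ or $1$, that item satisfies (21). So assume $\mathbf p\in(0,1)^N$, and set
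$$\tau=\frac dN,\qquad\kappa=\frac{\tau}{1-\tau},\qquad s_j=\min\{p_j,1-p_j\},\qquad f_j^2=\min\Big\{p_j(1-p_j),\frac{s_j^2}{\kappa}\Big\}.$$
Lemma 2 of Appendix A, with all $\tau_j=\tau$, gives an item $i$ and coefficients with
$$f_i\mathbf w_i=\sum_{j\ne i}c_j'f_j\mathbf w_j,\qquad|c'_j|\le\kappa,\qquad\sum_{j\ne i}c_j'^2\le\kappa.$$

For $a\in\{0,1\}$, put $\epsilon_a=\kappa(a-p_i)^2/f_i^2$. Define $q_i=a$ and $q_j=p_j-(a-p_i)c'_jf_j/f_i$ for $j\ne i$. Then $|q_j-p_j|\le s_j\sqrt{\epsilon_a}$, so $\mathbf q$ is admissible if $\epsilon_a\le1$. In that case the bound $D(q\|p)\le(q-p)^2/(p(1-p))$ gives $\sum_{j\ne i}D(q_j\|p_j)\le\epsilon_a$. Stationarity at $\mathbf p$ and (8) now give
$$U_1/U\ge p_i(1-\epsilon_1),\qquad U_0/U\ge(1-p_i)(1-\epsilon_0).$$
Each of these holds trivially if its $\epsilon_a$ exceeds $1$.

If $s_i\ge\tau$, then $f_i^2=p_i(1-p_i)$ and the two bounds sum to $1-\kappa$. If $s_i<\tau$, then $f_i^2=s_i^2/\kappa$, and the value of $a$ nearer to $p_i$ alone contributes at least $(1-\tau)(1-\kappa^2)=1-\kappa$. ∎

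The order $d/N$ cannot be improved. In the instances used for (19), every item has $U_1=0$. Evaluating the deleted instance at $\mathbf z_0$ gives $U_0\le(1-p_i)U$, where $p_i\to d/N$.

## 6 Discussion

The connection between dynamic programming and greedy solutions in [11] arises as a large $W$ limit. Theorems 1 to 3 show that a quantitative form of it holds for arbitrary weights. The worst-case error depends on the number of constraints per item and on the values of $d$ items. For $N\ge9d$ with $d$ dividing $N$, a single family of instances is extremal at all temperatures.

We have not determined the exact worst case for $N<9d$, or when $d$ does not divide $N$. The threshold $9$ comes from the factor $8$ in Lemma 1. We do not know whether Theorem 1 holds with $\varphi(t)=\ln(1+e^t)$. If it does, then $U\le Z\,U_d$ always, and (18) extends to $N\ge2d$. Our results also concern only the leading saddle-point value. The exact worst case after the Gaussian prefactor is included remains open.

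## 7 Conclusions

For the KP with $d$ nonnegative constraints and $N\ge9d$ items of nonnegative value, the saddle-point free energy exceeds the exact one by at most $V_d+TNh(d/N)$. This extends Dantzig's bound to every temperature, and it is optimal when $d$ divides $N$.

## A Exchanging One Item for the Others

The following lemma is a form of the reweighting theorem of Cohen et al. [4, Theorem 2]. We give a direct proof, using a determinant minimization of the kind found in Barthe's work [1].

**Lemma 2.** *Let $I$ be a finite set, and let $\mathbf b_j\in\mathbb R^d$ and $\tau_j\in(0,1)$ for $j\in I$, with $\sum_j\tau_j\ge d$. There are $i\in I$ and real $c_j$, $j\ne i$, such that*
$$(1-\tau_i)\mathbf b_i=\sum_{j\ne i}c_j\mathbf b_j,\qquad c_j^2\le\tau_i\tau_j,\qquad\sum_{j\ne i}c_j^2\le\tau_i(1-\tau_i). \tag{22}$$

*Proof.* Fix $\varepsilon>0$ and let $M=\varepsilon\,\mathrm{Id}+\sum_j\mu_j\mathbf b_j\mathbf b_j^{\mathsf T}$. Minimize $\ln\det M-\sum_j\tau_j\ln\mu_j$ over $\boldsymbol\mu\in(0,1]^I$. The minimum exists because the function diverges when any $\mu_j\to0$.

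Put $\ell_j=\mu_j\mathbf b_j^{\mathsf T}M^{-1}\mathbf b_j$. The derivative with respect to $\ln\mu_j$ is $\ell_j-\tau_j$. So at the minimum $\ell_j\le\tau_j$, with equality if $\mu_j<1$. Since $\sum_j\ell_j=d-\varepsilon\operatorname{tr}M^{-1}<d$, some $i$ has $\mu_i=1$.

Let $\mathbf y=M^{-1}\mathbf b_i$ and $e_j=\mu_j\mathbf b_j\cdot\mathbf y$, so that $e_i=\ell_i$. Expanding $\mathbf b_i=M\mathbf y$ and $\ell_i=\mathbf y^{\mathsf T}M\mathbf y$ gives
$$(1-\ell_i)\mathbf b_i=\sum_{j\ne i}e_j\mathbf b_j+\varepsilon\mathbf y,\qquad\ell_i(1-\ell_i)=\varepsilon\|\mathbf y\|^2+\sum_{j\ne i}\frac{e_j^2}{\mu_j}.$$
Thus $\|\varepsilon\mathbf y\|\le\sqrt\varepsilon$ and $\sum_{j\ne i}e_j^2\le\ell_i(1-\ell_i)$. The Cauchy–Schwarz inequality for the form $M^{-1}$ gives $e_j^2\le\mu_j\ell_j\ell_i\le\tau_i\tau_j$.

Set $c_j=e_j(1-\tau_i)/(1-\ell_i)$. Since $\ell_i\le\tau_i$, both inequalities in (22) hold, and the equation holds up to a vector of norm at most $\sqrt\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $i$ is constant and the $c_j$ converge. ∎

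## B Making One Item Whole

Here we prove Lemma 1. We first record an estimate for $D$. Let $s=\min\{p,1-p\}$ and $\delta^2\le\eta s^2$ with $\eta\le1$. Taylor's formula gives
$$D(p+\delta\|p)\le\delta^2\int_0^1(1-u)\Big[\frac1{s+u\delta}+\frac1{s-u\delta}\Big]du\le\frac{\delta^2}{s}\,g(\eta), \tag{23}$$
where
$$g(\eta)=\int_0^1\frac{2(1-u)}{1-\eta u^2}\,du=\sum_{n\ge0}\frac{\eta^n}{(n+1)(2n+1)}.$$
In particular,
$$g(\eta)\le g(1)=\ln4,\qquad\eta\,g(\eta)\le-\ln(1-\eta), \tag{24}$$
with $-\ln0=\infty$.

We will use Lemma 2 to raise one coordinate toward $1$ while the others compensate. A coordinate in $K$ may reach $1$ first and block the move, so we begin with the blocked moves.

### B.1 Averaging Blocked Moves

For $k\in K$, let $S_k$ be the set of $i\in J$ with $r_i>0$ for which there is an admissible $\mathbf q^{(i)}$ satisfying
$$q^{(i)}_k=1,\qquad q^{(i)}_i\ge p_i,\qquad q^{(i)}_j\le2p_j\ \ (j\in J\setminus\{i\}),\qquad\sum_{j\in J\setminus\{i\}}D(q_j^{(i)}\|p_j)\le\ln4. \tag{25}$$
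Suppose that $R=\sum_{i\in S_k}r_i>m_k$ for some $k$. Put $\omega_i=r_i/R$ and $\mathbf q=\sum_{i\in S_k}\omega_i\mathbf q^{(i)}$. This point is admissible and has $q_k=1$. Since $r_i\le p_i$, every $i\in S_k$ satisfies
$$q_i\le\omega_i+2p_i\le p_i(2+1/R).$$

For $j\in J$, consider the affine function
$$L_j(a)=a\ln\frac{q_j}{p_j}+(1-a)\ln\frac{1-q_j}{1-p_j}=D(a\|p_j)-D(a\|q_j).$$
Then $D(q_j\|p_j)=\sum_i\omega_iL_j(q_j^{(i)})$. (If $q_j\in\{0,1\}$, all the $q_j^{(i)}$ equal $q_j$, and we read $0\ln0=0$.)

For $j\ne i$ we use $L_j(q_j^{(i)})\le D(q_j^{(i)}\|p_j)$. For $j=i$ there are two cases. If $q_i\ge p_i$, then $L_i(q_i^{(i)})\le\ln(q_i/p_i)\le\ln(2+1/R)$. If $q_i<p_i$, then $L_i$ is decreasing, so $L_i(q_i^{(i)})\le L_i(p_i)\le0$. Summing over $j$ and using (25),
$$C(\mathbf q)\le\ln4+\ln(2+1/R).$$
Now $m_k=p_k-r_k<1/2$ and $m_k<R$, so
$$m_ke^{C(\mathbf q)}\le4(2m_k+m_k/R)\le8.$$
This is (12) for the item $k$. We may therefore assume from now on that
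$$\sum_{i\in S_k}r_i\le m_k\qquad\text{for every }k\in K. \tag{26}$$

### B.2 Finding an Unblocked Move

Let $J'$ consist of the $j\in J$ that have $r_j>0$ and lie in no $S_k$. Let $I=J'\cup K$, and define
$$\tau_j=r_j,\quad\eta_j=\max\Big\{\frac{\tau_j}{p_j},\frac{\tau_j^2}{(1-\tau_j)^2}\Big\}\quad(j\in J'),\qquad\qquad\tau_k=p_k,\quad\eta_k=1\quad(k\in K).$$
Then $0<\tau_j<1$ and $0<\eta_j\le1$ on $I$. By (26),
$$\sum_{j\in I}\tau_j\ge\sum_{j\in J}r_j-\sum_{k\in K}m_k+\sum_{k\in K}p_k=\sum_jr_j\ge d.$$
Set
$$f_j=\frac{1-p_j}{1-\tau_j}\sqrt{\frac{\tau_j}{\eta_j}},\qquad s_j=\min\{p_j,1-p_j\}.$$
For $k\in K$ we have $\tau_kf_k^2=p_k^2$. For $j\in J'$ we claim that
$$f_j^2\le s_j,\qquad\tau_jf_j^2\le s_j^2. \tag{27}$$
Indeed, $\eta_j\ge\tau_j/p_j$ gives $f_j^2\le p_j(1-p_j)^2/(1-\tau_j)^2$. This is at most $p_j$ because $\tau_j\le p_j$, and at most $1-p_j$ because $\tau_j\le1/2$. It also follows that $\tau_jf_j^2\le p_j^2$. The other lower bound on $\eta_j$ gives $\tau_jf_j^2\le(1-p_j)^2$.

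Apply Lemma 2 to the vectors $\mathbf b_j=f_j\mathbf w_j$, $j\in I$, to obtain $i$ and the $c_j$. Define
$$\Delta_i=1-p_i,\qquad\Delta_j=-\sqrt{\eta_i/\tau_i}\;c_jf_j\quad(j\in I\setminus\{i\}),\qquad\Delta_j=0\quad(j\notin I).$$
By (22), $\sum_j\Delta_j\mathbf w_j=0$, and $|\Delta_k|\le p_k$ for $k\in K\setminus\{i\}$. By (22) and (27),
$$\Delta_j^2\le\eta_is_j^2\quad(j\in J\setminus\{i\}),\qquad\sum_{j\in J\setminus\{i\}}\frac{\Delta_j^2}{s_j}\le\eta_i(1-\tau_i).$$

Hence the path $\mathbf p+u\boldsymbol\Delta$, $0\le u\le1$, can leave the cube only through a face $q_k=1$ with $k\in K$. Let $u$ be the largest value in $[0,1]$ for which $\mathbf q=\mathbf p+u\boldsymbol\Delta$ is admissible. Then $q_j\le2p_j$ for $j\in J\setminus\{i\}$, and (23) and (24) give
$$E:=\sum_{j\in J\setminus\{i\}}D(q_j\|p_j)\le(1-\tau_i)\,\eta_i\,g(\eta_i)\le\ln4. \tag{28}$$

If $i\in K$, then $q_k=1$ for some $k\in K$, possibly $k=i$. Also $C(\mathbf q)=E\le\ln4$, so (12) holds for the item $k$.

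If $i\in J'$, then $u=1$. Otherwise $\mathbf q$ would satisfy (25) for some $k$, placing $i$ in $S_k$. Thus $q_i=1$ and $e^{-C(\mathbf q)}=p_ie^{-E}$. Since $m_i=p_i-\tau_i$, it remains to show that
$$E\le-\ln(1-\tau_i/p_i).$$
When $\eta_i=\tau_i/p_i$, this follows from (24) and (28). Otherwise $\eta_i=\tau_i^2/(1-\tau_i)^2$, and (28) gives $E\le\tau_i^2\ln4/(1-\tau_i)$. By concavity, for $0\le\tau\le1/2$,
$$-(1-\tau)\ln(1-\tau)\ge\tau\ln2\ge\tau^2\ln4.$$
So $E\le-\ln(1-\tau_i)\le-\ln(1-\tau_i/p_i)$, which completes the proof of Lemma 1. ∎

## References

[1] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[2] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45, 2010. arXiv:0903.5223.

[3] L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

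[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[5] G. B. Dantzig. Discrete-variable extremum problems. *Oper. Res.* 5, 1957.

[6] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European J. Oper. Res.* 15, 1984.

[7] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, R66, 2008.

[8] C. Jin, J. Park and B. Saha. A nearly linear-time FPRAS for counting knapsack. arXiv:2612.19605, 2026.

[9] E. Korutcheva, M. Opper and B. López. Statistical mechanics of the knapsack problem. *J. Phys. A* 27, 1994.

[10] Y. Nakamura, T. Takahashi and Y. Kabashima. Statistical mechanics analysis of general multi-dimensional knapsack problems. arXiv:2201.06807, 2022.

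[11] M. Williams. Large $W$ limit of the knapsack problem. arXiv:2107.14080, 2021.
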